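# Simultaneous homodyne detection and photon counting determine pure states of light up to partial conjugation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what can be learned about a pure state of a travelling bosonic field from a beam splitter followed by a photon counter and a homodyne detector of fixed phase. The counter is assumed to give exact click times and no dark counts. For every nontrivial splitting ratio and all nonzero efficiencies, two pure states have the same record law if and only if, up to a phase, one is obtained from the other by conjugating a tensor factor supported on a set of times and channels. No assumption is made on modes or photon number. The inverse map is continuous modulo this ambiguity, which yields a consistent estimator. For an ideal detector, records with at most one click single out a real pure state among all mixed states, whereas no fixed number of clicks suffices for general pure states. As an application, the record identifies a bounded system that decays from a cyclic pure state to a dark ground state, up to unitary or antiunitary equivalence.

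## 1. Introduction

A photon counter measures the intensity of a field, and a homodyne detector measures one quadrature. The two can run at once at the outputs of a beam splitter, as in the wave-particle correlation experiment of Ref. [2]. Emzir, Woolley and Petersen [1] derived the quantum filter for this arrangement. They also suggested using it in the reconstruction of non-classical light from homodyne data triggered by photon counts. This raises a question that the filter does not answer: which states of the field can this detector tell apart?

Optical tomography usually scans the local oscillator or uses heterodyne detection, which is informationally complete [3]. Avagyan, Knill and Glancy [4] recently characterized what two counters and a variable weak local oscillator reveal about finitely many modes. For sharp quadrature measurements, no finite set of phases determines all pure states of even one mode [5]. The detector of Ref. [1] has a single setting and a single phase, and it must deal with a continuum of modes.

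One ambiguity is immediate. For coherent light of amplitude $u(t)$, the detector sees $\operatorname{Re}u(t)$ and $|u(t)|$, so it misses the sign of $\operatorname{Im}u(t)$ at each time. The aim of this article is to show that the quantum version of this ambiguity is the only one. Let $\mathbb P_\Psi$ denote the law of the joint record. We prove that, for arbitrary unit vectors in Fock space,

$$
\mathbb P_\Phi=\mathbb P_\Psi\quad\Longleftrightarrow\quad \Psi=\Psi_E\otimes\Psi_{E^c},\qquad \Phi=c\,\overline{\Psi_E}\otimes\Psi_{E^c}\tag{1}
$$

for some measurable set $E$ of times and channels and some $|c|=1$. Thus entanglement in time removes the ambiguity. A state that is entangled across every nontrivial cut is determined up to a phase and one global conjugation.

We also prove that convergence of record laws in total variation forces norm convergence of the states, modulo the ambiguity in Eq. (1). We then study how many clicks are needed, and apply Eq. (1) to the identification of decaying systems.

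The closest mathematical result is due to McDonald [6]; see also Ref. [7, Lemma 5]. An entire function $f$ of one variable is determined, up to a phase and conjugation, by $|f|$ and $|f'|$ on the real line. This is essentially the single-mode case of Eq. (1). With many modes, each time has its own choice of conjugation, and the problem is to decide which choices are tied together. We settle this by factoring polynomials formed from the amplitudes of several clicks. The use of polynomial irreducibility in phase retrieval goes back to Ref. [8], and the propagation of a conjugation along a graph appears in Ref. [9].

Throughout, click times are exact, there are no dark counts, and the whole field is observed. We refer to Refs. [10, 11] for Fock space and the Malliavin derivative.

## 2. Preliminary

### 2.1. Notation

Let $T$ be the disjoint union of finitely many copies of $\mathbb R_+$, one per channel, and let $\mathsf h=L^2(T)$. We identify the Fock space $\Gamma(\mathsf h)$ with $L^2(\gamma)$, where $\gamma$ is the law of white noise $W$ on $T$. The exponential vectors become

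$$e(u)=\exp\Big(\int u\,dW-\tfrac12\int u^2\,ds\Big),$$

and the measured quadrature becomes multiplication by $W$. Complex conjugation sends $e(u)$ to $e(\bar u)$, so it conjugates every multiphoton wave function. A state is *real* if $\overline\Psi=\Psi$.

The number operator is $N$. The annihilation operator at $s\in T$ is the Malliavin derivative $D_s$, with $D_se(u)=u(s)e(u)$. For $\mathbf s\in T^k$ we write $D_{\mathbf s}=D_{s_1}\cdots D_{s_k}$, so that

$$
\int_{T^k}\|D_{\mathbf s}A\|^2\,d\mathbf s=\langle A,N(N-1)\cdots(N-k+1)A\rangle .\tag{2}
$$

For $\alpha\subset\{1,\dots,k\}$ put $D_\alpha=\prod_{j\in\alpha}D_{s_j}$ and $z^\alpha=\prod_{j\in\alpha}z_j$. We fix a probability measure $\nu$ on $T$ with a bounded, strictly positive density. For a random variable $A$ we put $d(A)=\mathbb E\min(|A|,1)$, so that $d(A_n)\to0$ means convergence to zero in probability.

### 2.2. Law of the Joint Measurement Record

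Each channel meets a beam splitter with vacuum at its other input. This acts as

$$e(u)\mapsto e(\tau u)\otimes e(ru),\qquad \tau^2+r^2=1,\quad 0<\tau<1 .$$

The first output is homodyned. The second is counted with efficiency $\eta\in(0,1]$, which means that each click is kept independently with probability $\eta$. This covers losses in both arms: if fractions $\tau^2$ and $r_1^2$ of the light are actually detected, take $\eta=r_1^2/r^2$.

A record consists of finitely many clicks $\mathbf s$ and a homodyne path. Densities are taken with respect to $\sum_k\frac1{k!}\,d\mathbf s\,d\gamma$, and $\|\cdot\|_1$ denotes the corresponding $L^1$ norm.

**Lemma 2.1.** *For $\eta=1$, the density of $\mathbb P_\Psi$ on records with $k$ clicks is*

$$
(r/\tau)^{2k}\,|D_{\mathbf s}F|^2,\qquad F=\tau^N\Psi .\tag{3}
$$

*Proof.* The $k$-photon wave function of $e(ru)$ is $r^k\prod_ju(s_j)$. Hence, for $\Psi=e(u)$, the amplitude of the record is $(r/\tau)^kD_{\mathbf s}\tau^N\Psi$. By Eq. (2) and the binomial theorem, this expression defines an isometry on $\Gamma(\mathsf h)$. Exponential vectors are total, so it is the amplitude for every $\Psi$. ∎

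**Lemma 2.2.** *If the record laws of a sequence of density operators converge in $L^1$ to that of a density operator at some efficiency $\eta>0$, then the same holds at $\eta=1$.*

*Proof.* Let $q_{n,k}$ be the difference of the $k$-click densities at efficiency one. Fix $k$ and set

$$f_n(\zeta)=\sum_{m\ge0}\frac{\zeta^m}{m!}\int_{T^m}q_{n,k+m}(\cdot,\mathbf s')\,d\mathbf s' .$$

The $m$th coefficient has $L^1$ norm at most $2(k+m)!/m!$. So the $f_n$ are $L^1$-valued holomorphic functions on the unit disc, locally bounded uniformly in $n$.

At efficiency $\eta'$ the difference of the $k$-click densities is $\eta'^kf_n(1-\eta')$. Deleting further clicks contracts $L^1$ distances, so $f_n\to0$ on $[1-\eta,1)$. Compose $f_n$ with a norming functional for $f_n(0)$ and apply Vitali's theorem. This gives $q_{n,k}=f_n(0)\to0$. The laws have total mass one, so convergence for every $k$ implies convergence in $L^1$. ∎

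## 3. Main Results

### 3.1. Regular Functionals of the Homodyne Record

Fix $\lambda\in(1,1/\tau)$ and put $\|A\|_\lambda=\|\lambda^NA\|$.

**Definition 3.1.** A random variable is *regular* if it is a polynomial in finitely many vectors of finite norm $\|\cdot\|_\lambda$. A sequence is *uniformly regular* if one polynomial and one bound on these norms serve for all its terms.

The derivative $D$ acts on regular variables by the Leibniz rule. The next lemma plays the role of the identity theorem. Part (b) is a zero-one law of a familiar kind [12], but we also need the statements about sequences. The proof uses the Gaussian rotation of Maurey and Pisier [13].

**Lemma 3.1.** *Let $A_n,B_n$ be uniformly regular. All limits below are in probability.*

*(a) If $A_n\to0$, then $\|DA_n\|_{\mathsf h}\to0$.*

*(b) A regular variable is either almost surely zero or almost surely nonzero.*

*(c) If $A_nB_n\to0$, then $\min\{d(A_n),d(B_n)\}\to0$.*

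*(d) If $\inf_n d(A_n)>0$ and $\|A_nDB_n-B_nDA_n\|_{\mathsf h}\to0$, then $B_n-cA_n\to0$ along a subsequence, for some constant $c$.*

*The same holds with $T$ replaced by any measurable subset.*

*Proof.* Let $W'$ be an independent copy of $W$ and put $W_\theta=W\cos\theta+W'\sin\theta$. This process is stationary in $\theta$, and $W_0$ and $W_{\pi/2}$ are independent.

Suppose that $\|A\|_\lambda<\infty$, and expand $A(W_\theta)=\sum_jc_je^{ij\theta}$ in $L^2(\gamma\otimes\gamma)$. The $m$-photon component of $A$ contributes a trigonometric polynomial of degree at most $m$. Therefore $\|c_j\|\le\lambda^{-|j|}\|A\|_\lambda$. The series thus defines a random holomorphic function $\hat A$ on the strip $|\operatorname{Im}\theta|<\log\lambda$. Its expected supremum on each compact set is at most a constant times $\|A\|_\lambda$. Moreover,

$$
\hat A'(0)=\int D_sA(W)\,dW'(s).\tag{4}
$$

This is the chain rule for polynomial functionals of $W$, and it extends by density. Taking sums and products defines $\hat A$, with Eq. (4), for every regular $A$.

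Let $v_n$ be $\mathsf h$-valued functions of $W$. Given $W$, the integral $\int v_n\,dW'$ is a centred Gaussian variable with second absolute moment $\|v_n\|^2_{\mathsf h}$. Hence it tends to zero in probability exactly when $\|v_n\|_{\mathsf h}$ does.

By Markov's inequality and Montel's theorem, the pairs $(\hat A_n,\hat B_n)$ are tight for locally uniform convergence. Let $(X,Y)$ be any subsequential limit in law. It is stationary under real shifts, and its values at $0$ and $\pi/2$ are independent.

A nonzero holomorphic function has isolated zeros. So Fubini's theorem gives, for any stationary random holomorphic function $Z$,

$$
\Pr(Z(0)=0)=\Pr(Z\equiv0).\tag{5}
$$

In particular $p=\Pr(X(0)=0)$ satisfies $p\le\Pr(X(0)=X(\pi/2)=0)=p^2$. Hence $p\in\{0,1\}$.

For a constant sequence this is (b). In (c) we have $X(0)Y(0)=0$, so one of $X(0),Y(0)$ vanishes almost surely. In (a), Eq. (5) gives $X\equiv0$. Then $X'(0)=0$, and Eq. (4) applies. Since the subsequence was arbitrary, (a) and (c) follow.

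In (d) we have $p=0$, and Eqs. (4) and (5) give $XY'-YX'\equiv0$. Thus $Y/X$ does not depend on $\theta$. Its values at $0$ and $\pi/2$ are equal and independent, so it is a deterministic constant. ∎

We need (a) and (c) with the click times as parameters.

**Lemma 3.2.** *Let $F=\tau^N\Psi$ and $G_n=\tau^N\Phi_n$, where $\Psi,\Phi_n$ are unit vectors. Let $A_n(\mathbf s),B_n(\mathbf s)$, $\mathbf s\in T^k$, be fixed polynomials in the variables $D_\alpha F$, $D_\alpha G_n$ and their conjugates. Give the points $s_j$ independent laws $\nu$.*

*(a) If $A_n\to0$ in probability, then $D_{s_{k+1}}A_n\to0$ in probability.*

*(b) If $A_nB_n\to0$ in probability, then $\min\{d(A_n(\mathbf s)),d(B_n(\mathbf s))\}\to0$ in $\nu^k$-probability, where $d$ is computed at fixed $\mathbf s$.*

*Proof.* Since $\lambda\tau<1$, Eq. (2) bounds $\int\|D_\alpha G_n\|_\lambda^2\,d\nu^k$ uniformly in $n$, and likewise for $F$.

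Suppose that $d(\|DA_n(\mathbf s)\|_{\mathsf h})\ge\delta$ on a set of measure at least $\delta$, along a subsequence. By Markov's inequality we can choose $\mathbf s_n$ in that set so that all the norms $\|\cdot\|_\lambda$ stay bounded and $d(A_n(\mathbf s_n))\to0$. This contradicts Lemma 3.1(a). Hence $\|DA_n\|_{\mathsf h}\to0$ in probability, and (a) follows because $\nu$ has bounded density. The same selection argument derives (b) from Lemma 3.1(c). ∎

### 3.2. Tensor Factors of a Pure State

For measurable $E\subset T$ we have $\Gamma(\mathsf h)=\Gamma(L^2(E))\otimes\Gamma(L^2(E^c))$.

**Definition 3.2.** A unit vector $\Psi$ *splits* at $E$ if $\Psi=\Psi_E\otimes\Psi_{E^c}$. Its *conjugation class* $[\Psi]$ consists of all vectors $c\,\overline{\Psi_E}\otimes\Psi_{E^c}$, where $\Psi$ splits at $E$ and $|c|=1$. The choices $E=\emptyset$ and $E=T$ are allowed.

Fix $\Psi$ and $F=\tau^N\Psi$. By Lemma 3.1(b), $F\neq0$ almost surely. Define the symmetric set of *linked pairs*

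$$
R=\{(s,s'):\ F\,D_sD_{s'}F-D_sF\,D_{s'}F\ \text{is not the zero random variable}\}.\tag{6}
$$

Let $\mathcal E$ be the $\sigma$-algebra of measurable sets $E$ for which $R\cap(E\times E^c)$ is null.

**Lemma 3.3.** *The state $\Psi$ splits at $E$ if and only if $E\in\mathcal E$.*

*Proof.* The operator $\tau^N$ is a tensor product of injective operators on the two factors, so it preserves Schmidt rank. Thus $\Psi$ splits exactly when $F$ is a product $F_1(x)F_2(y)$, where $x$ and $y$ are the noises on $E$ and $E^c$. In that case $E\in\mathcal E$ by the Leibniz rule.

Conversely, let $E\in\mathcal E$. For almost every $s\in E$ and $x$, the sections $A=F(x,\cdot)$ and $B=D_sF(x,\cdot)$ are regular on $E^c$, by Fubini's theorem. They satisfy $A\ne0$ and $A\,DB=B\,DA$. Lemma 3.1(d), for constant sequences, gives $D_sF=b(s,x)F$ with $b$ independent of $y$.

For almost every pair $(y,y')$, the sections $F(\cdot,y)$ and $F(\cdot,y')$ therefore satisfy the hypothesis of Lemma 3.1(d) on $E$. So they are proportional, and $F$ is a product. ∎

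A *chain* is a tuple $(s_1,\dots,s_k)$, $k\ge2$, whose consecutive pairs all lie in $R$. We call $s,s'$ *joined* if, for some $k$, the intermediate points of chains from $s$ to $s'$ form a set of positive measure. For $k=2$ this means $(s,s')\in R$. The next lemma is the component decomposition of a graphon [14], and we include its proof.

**Lemma 3.4.** *There is a finite or countable partition $T=C_0\cup C_1\cup\cdots$ with the following properties.*

*(a) The set $R\cap(C_0\times T)$ is null. Any union of sets $C_l$, $l\ge1$, and a measurable subset of $C_0$ belongs to $\mathcal E$.*

*(b) For $l\ge1$, almost every pair of points of $C_l$ is joined.*

*Proof.* Let $C_1,C_2,\dots$ be the atoms of $(\mathcal E,\nu)$, and let $C_0$ be the rest. For any $\delta>0$, the set $C_0$ can be partitioned into members of $\mathcal E$ of measure at most $\delta$. Hence $\nu^2(R\cap(C_0\times T))\le\delta$, which proves (a).

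Write $R_s=\{s':(s,s')\in R\}$, and fix $l\ge1$. Every measurable subset of $\{s\in C_l:\nu(R_s)=0\}$ lies in $\mathcal E$. This set must be null, because $C_l$ is an atom of $\mathcal E$ and $\nu$ is nonatomic. So $\nu(R_s\cap C_l)>0$ for almost every $s\in C_l$.

For such $s$, put $U_2=R_s$ and $U_{k+1}=\{s':\nu(R_{s'}\cap U_k)>0\}$. By Tonelli's theorem, $U=\bigcup_kU_k$ is the set of points joined to $s$. If $s'\notin U$, then $R_{s'}\cap U$ is null, so $U\in\mathcal E$. As $U$ meets the atom $C_l$ in positive measure, it contains almost all of it. ∎

**Remark 3.1.** For almost every $s\in C_0$, Lemma 3.1(d) gives $D_sF=u(s)F$ with $u(s)$ deterministic. Thus the field is coherent on $C_0$, in agreement with the Araki–Woods description of factorizable vectors [15]. A member of $[\Psi]$ is specified by a phase, one choice of conjugation for each $C_l$ with $l\geq1$, and a measurable choice on $C_0$.

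### 3.3. Pure States With the Same Record Law

**Theorem 3.1.** *Let $0<\tau<1$ and $0<\eta\le1$, and let $\Psi,\Phi,\Phi_n$ be unit vectors in $\Gamma(\mathsf h)$.*

*(i) $\mathbb P_\Phi=\mathbb P_\Psi$ if and only if $\Phi\in[\Psi]$.*

*(ii) $\|\mathbb P_{\Phi_n}-\mathbb P_\Psi\|_1\to0$ if and only if $\operatorname{dist}(\Phi_n,[\Psi])\to0$.*

*Proof.* If $F=F_1F_2$ splits at $E$, then $D_{\mathbf s}F$ is a derivative of $F_1$ times a derivative of $F_2$. Conjugating $F_1$ therefore leaves Eq. (3) unchanged, and deleting clicks preserves equality of laws. Together with $\|\mathbb P_\Phi-\mathbb P_{\Phi'}\|_1\le2\|\Phi-\Phi'\|$, this proves both "if" statements.

Now assume that $\mathbb P_{\Phi_n}\to\mathbb P_\Psi$. By Lemma 2.2 we may take $\eta=1$. Put $G_n=\tau^N\Phi_n$. Since $\|\sqrt p-\sqrt q\|_2^2\le\|p-q\|_1$, Eq. (3) gives

$$
|D_{\mathbf s}G_n|\to|D_{\mathbf s}F|\quad\text{in }L^2(d\mathbf s\,d\gamma),\qquad k=0,1,2,\dots\tag{7}
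$$

*Step 1: the click polynomials.* For $\mathbf s\in T^k$ define

$$P(z)=\sum_{\alpha\subset\{1,\dots,k\}}z^\alpha D_\alpha F,\qquad Q_n(z)=\sum_{\alpha\subset\{1,\dots,k\}}z^\alpha D_\alpha G_n .$$

A bar on a polynomial conjugates its coefficients. For disjoint $\alpha,\beta$, the coefficient of $(z^\alpha)^2z^\beta$ in $P\bar P$ is

$$\sum_{\beta'\subset\beta}D_{\alpha\cup\beta'}F\;\overline{D_{\alpha\cup(\beta\setminus\beta')}F}=D_\beta|D_\alpha F|^2 ,$$

and these are all the coefficients. Start from Eq. (7) and apply Lemma 3.2(a) once for each element of $\beta$. We obtain, in probability and for every $k$,

$$
Q_n\bar Q_n\to P\bar P\quad\text{coefficientwise}.\tag{8}
$$

*Step 2: a sign at each point.* Put

$$J(s)=\operatorname{Im}(\bar FD_sF),\qquad J_n(s)=\operatorname{Im}(\bar G_nD_sG_n).$$

For $k=1$, Eq. (8) says that $|G_n|^2$, $\operatorname{Re}(\bar G_nD_sG_n)$ and $|D_sG_n|^2$ converge to the corresponding quantities for $F$. Hence $(J_n-J)(J_n+J)\to0$ in probability.

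Define the deterministic sign $\epsilon_n(s)=-1$ if $d(J_n(s)+J(s))<d(J_n(s)-J(s))$, and $\epsilon_n(s)=1$ otherwise. Lemma 3.2(b) gives

$$
J_n-\epsilon_nJ\to0\quad\text{in probability}.\tag{9}
$$

Pass to a subsequence along which Eqs. (8) and (9) hold almost everywhere, for all $k$. By Eq. (7) we may also assume that, almost surely, $|DG_n|\to|DF|$ in $\mathsf h$.

*Step 3: signs agree along chains.* Let $T_*$ be the set of $s$ for which $J(s)$ is not the zero random variable. Consider a chain with $s_1,s_k\in T_*$.

For almost every such chain, Lemma 3.1(b) lets us choose a noise path with three properties. Eqs. (8) and (9) hold at it, $J(s_1)J(s_k)\ne0$, and the coefficients $p_\alpha$ of $P$ satisfy

$$
p_\emptyset\,p_{\{j,j+1\}}\ne p_{\{j\}}\,p_{\{j+1\}},\qquad 1\le j<k .\tag{10}
$$

By Eq. (10), $P$ has degree exactly one in each variable. It is also irreducible. Indeed, two nonconstant factors would involve disjoint sets of variables. Some consecutive pair $z_j,z_{j+1}$ would then be separated, contradicting Eq. (10).

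The coefficients of $Q_n$ are bounded, since their squared moduli are among the coefficients in Eq. (8). Any limit point $Q$ satisfies $Q\bar Q=P\bar P$. By unique factorization, $P$ divides $Q$ or $\bar Q$. Comparing degrees gives $Q=cP$ or $Q=c\bar P$, with $|c|=1$.

Thus every limit point of $(J_n(s_1),J_n(s_k))$ is $\pm(J(s_1),J(s_k))$, with a common sign. By Eq. (9),

$$
\epsilon_n(s_1)=\epsilon_n(s_k)\quad\text{for all large }n .\tag{11}
$$

By Lemma 3.4(b) and Fubini's theorem, Eq. (11) holds for almost every pair of points in $C_l\cap T_*$, for each $l\ge1$. Whenever this set has positive measure, choose a point $\sigma_l$ in it such that $\epsilon_n(s)=\epsilon_n(\sigma_l)$ eventually, for almost every $s\in C_l\cap T_*$. Set

$$E_n=\{s\in C_0:\epsilon_n(s)=-1\}\ \cup\bigcup_{l:\ \epsilon_n(\sigma_l)=-1}C_l .$$

By Lemmas 3.3 and 3.4(a), $\Psi$ splits at $E_n$.

*Step 4: recovery of the state.* Let $\Psi_n\in[\Psi]$ be obtained by conjugating the factor on $E_n$, and put $F_n=\tau^N\Psi_n$. Then $|F_n|=|F|$ and $|D_sF_n|=|D_sF|$. The variable $\bar F_nD_sF_n$ equals $\bar FD_sF$ off $E_n$ and its conjugate on $E_n$.

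Steps 2 and 3 therefore give $\bar G_nD_sG_n-\bar F_nD_sF_n\to0$ almost everywhere. Since $|G_n|\to|F|\ne0$, it follows that

$$F_nD_sG_n-G_nD_sF_n\to0\quad\text{almost everywhere}.$$

This expression is dominated by $|F||D_sG_n|+|G_n||D_sF|$, which converges in $\mathsf h$ almost surely. By generalized dominated convergence, $\|F_nDG_n-G_nDF_n\|_{\mathsf h}\to0$ almost surely.

Lemma 3.1(d) now gives $G_n-cF_n\to0$ in probability along a subsequence, and $|c|=1$ because $|G_n|\to|F_n|=|F|$. The convergence also holds in $L^2$, since Eq. (7) with $k=0$ supplies uniform integrability. For every $M$,

$$\|\Phi_n-c\Psi_n\|\le\tau^{-M}\|G_n-cF_n\|+\|1_{N>M}\Phi_n\|+\|1_{N>M}\Psi_n\| .$$

The last term equals $\|1_{N>M}\Psi\|$. The middle term tends to zero as $M\to\infty$, uniformly in $n$. To see this, note that the number of clicks is a binomial thinning of the photon number with parameter $r^2>0$, and that its laws converge. Hence $\|\Phi_n-c\Psi_n\|\to0$ along the subsequence.

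The argument applies to every subsequence of the original sequence, which proves (ii). For (i), take $\Phi_n=\Phi$. Then $\epsilon_n$, $E_n$ and $\Psi_n$ do not depend on $n$, so $\Phi=c\Psi_n\in[\Psi]$. ∎

The following example shows that the correlations between the two detectors are essential.

**Example 3.1.** Let $x=\int_0^1dW$ in one channel. Take $\Psi\propto(x+i)(x^2+i)$ and $\Phi=(-1)^N\Psi\propto(x-i)(x^2+i)$. These states have the same law under direct homodyne detection, since $|\Phi|=|\Psi|$. They have the same law under direct counting, since their wave functions differ only by signs. Each marginal record behind the beam splitter is a noisy version of one of these laws, so the marginals agree.

However, $F$ is a cubic polynomial $f(x)$, and $ff''\ne f'^2$. Hence $[0,1]^2\subset R$, and $[\Psi]$ contains only multiples of $\Psi$ and $\overline\Psi$. The joint records of $\Psi$ and $\Phi$ therefore have different laws.

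**Corollary 3.1.** *For known $\tau$ and $\eta$, there is an estimator $\hat\Psi_M$, based on $M$ independent records, such that $\operatorname{dist}(\hat\Psi_M,[\Psi])\to0$ in probability for every pure state $\Psi$.*

*Proof.* We use a standard minimum-distance estimator. Fix a probability measure equivalent to the reference measure, and increasing finite partitions that generate the $\sigma$-algebra of records. Form the corresponding histogram $\hat{\mathbb P}_M$ on a partition with $m=o(M)$ cells, refined indefinitely as $M\to\infty$. Its bias tends to zero in $L^1$ by martingale convergence, and its expected $L^1$ fluctuation is at most $\sqrt{m/M}$.

From a fixed countable dense set of unit vectors, choose the first $\hat\Psi_M$ whose law is within $1/M$ of the least possible distance to $\hat{\mathbb P}_M$. Then

$$\|\mathbb P_{\hat\Psi_M}-\mathbb P_\Psi\|_1\le2\|\hat{\mathbb P}_M-\mathbb P_\Psi\|_1+1/M,$$

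and Theorem 3.1(ii) applies. ∎

### 3.4. Number of Clicks Required

Say that two states *agree to order $m$* if their record densities coincide on records with at most $m$ clicks.

**Theorem 3.2.** *Let $0<\tau<1$ and $\eta=1$.*

*(a) If $\Psi$ is real, the only density operator that agrees with it to order one is $|\Psi\rangle\langle\Psi|$.*

*(b) If $T_*$ contains almost all of $T\setminus C_0$, every pure state that agrees with $\Psi$ to order two lies in $[\Psi]$.*

*(c) For every $m\ge1$ there are pure states $\Psi_\pm$ of bounded photon number that agree to order $m$, with $\Psi_-\notin[\Psi_+]$.*

*Proof.* (a) Write the density operator as $\sum_l|\Phi_l\rangle\langle\Phi_l|$ and put $G_l=\tau^N\Phi_l$. Agreement means

$$\sum_l|G_l|^2=F^2,\qquad \sum_l|D_sG_l|^2=(D_sF)^2 .$$

The first series can be differentiated termwise, because $\sum_l\|G_l\|\,\|DG_l\|<\infty$ and $D$ is closable in $L^1$ [11, Proposition 1.2.1]. This gives $\operatorname{Re}\sum_l\bar G_lD_sG_l=FD_sF$. Expanding the squares, we find

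$$\sum_l|FD_sG_l-G_lD_sF|^2=0 .$$

By Lemma 3.1(d), every $G_l$ is a multiple of $F$. So every $\Phi_l$ is a multiple of $\Psi$.

(b) Run the proof of Theorem 3.1 with a constant sequence and $k\le2$. Eq. (11) gives $\epsilon(s)=\epsilon(s')$ for almost every $(s,s')\in R$. Thus $E=\{\epsilon=-1\}$ belongs to $\mathcal E$. The first part of Step 4 then gives $\tau^N\Phi=c\,\tau^N(\overline{\Psi_E}\otimes\Psi_{E^c})$, and $\tau^N$ is injective.

(c) In one channel, let $I_j=[j-1,j)$ and $x_j=\int_{I_j}dW$ for $1\le j\le m+1$. Put

$$f_\pm=(x_1+i)(x_{m+1}\pm i)\prod_{j=1}^m(x_j^2+x_{j+1}^2),\qquad \Psi_\pm=\kappa\,\tau^{-N}f_\pm .$$

The reflection $x_{m+1}\mapsto-x_{m+1}$ is unitary, commutes with $N$ and sends $f_+$ to $-f_-$. So one constant $\kappa$ normalizes both states.

A click in $I_j$ acts as $\partial/\partial x_j$, and a click elsewhere gives zero. With at most $m$ clicks, some interval $I_l$ receives none. Write $f_+=gh$ and $f_-=g\bar h$, where

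$$g=(x_1+i)\prod_{j<l}(x_j^2+x_{j+1}^2),\qquad h=(x_{m+1}+i)\prod_{j\ge l}(x_j^2+x_{j+1}^2).$$

These factors share only the variable $x_l$. Each derivative therefore acts on just one of them, and $|D_{\mathbf s}f_+|=|D_{\mathbf s}f_-|$.

On the other hand, $\partial_j\partial_{j+1}\log f_+\not\equiv0$, so $I_j\times I_{j+1}\subset R$ for each $j\le m$. Hence every $E\in\mathcal E$ contains almost all or almost none of $[0,m+1)$. The class $[\Psi_+]$ consists of multiples of $\Psi_+$ and $\overline{\Psi_+}$, and $\Psi_-$ is not among them. ∎

**Remark 3.2.** By (a) and Lemma 2.2, the full record law at any $\eta>0$ determines a real pure state among all density operators. Up to a phase, no other pure state has this property, because $\Psi$ and $\overline\Psi$ always have the same law.

## 4. Application to Decaying Open Quantum Systems

### 4.1. Identification of the System From the Joint Record

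Consider a system with one channel, vacuum input and bounded parameters $(I,L,H)$, as in Ref. [1]. Its Hilbert space may be infinite dimensional. Put $K=-iH-\frac12L^\dagger L$.

We call the system *decaying* if there is a unit vector $g$ with $Hg=Lg=0$ such that $\langle g,\rho_tg\rangle\to1$ for every solution $\rho_t$ of the master equation. A vector $\psi$ is *cyclic* if no proper closed subspace invariant under $K$ and $L$ contains it. This only excludes parts of the system that are never populated.

Since $K^\dagger g=0$, the component along $g$ of the joint system–field state has the wave functions

$$
(V\psi)_k(s_1,\dots,s_k)=\big\langle g,\;Le^{(s_k-s_{k-1})K}\cdots Le^{s_1K}\psi\big\rangle,\qquad 0\le s_1\le\dots\le s_k ,\tag{12}
$$

with $(V\psi)_0=\langle g,\psi\rangle$. For a unit vector $\psi$, their squared norm over configurations in $[0,t]$ is $\langle g,\rho_tg\rangle$. Hence $V$ is an isometry, and the emitted field is the pure state $V\psi$.

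**Theorem 4.1.** *Let two decaying systems start from cyclic unit vectors $\psi$ and $\psi'$. For any $0<\tau<1$ and $\eta>0$, their record laws coincide if and only if there is a unitary or antiunitary $U$ with*

$$U\psi=c\psi',\quad |c|=1,\qquad ULU^{-1}=L',\qquad UKU^{-1}=K' .$$

*In the unitary case $UHU^{-1}=H'$, and in the antiunitary case $UHU^{-1}=-H'$.*

*Proof.* Given $U$, the vector $Ug$ is stationary for the second system, so it is a multiple of $g'$. By Eq. (12), $V'\psi'$ is a multiple of $V\psi$ or of its conjugate. The laws therefore agree.

Conversely, put $\Psi=V\psi$ and $\Phi=V'\psi'$. Theorem 3.1 gives $\Phi=c_1\overline{\Psi_E}\otimes\Psi_{E^c}$. If $E^c$ is null, then $\Phi$ is a multiple of $\overline\Psi$.

Otherwise, let $a$ be the vacuum amplitude of $\Psi_E$, and choose $|c_2|=1$ with $c_1\bar a=c_2a$. Then $\Phi_k=c_2\Psi_k$ almost everywhere on $(E^c)^k$, for every $k$. The functions in Eq. (12) are real analytic, and this set meets their domain in positive measure. Hence $\Phi=c_2\Psi$.

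In both cases $V'(c\psi')=\mathcal JV\psi$ for some $|c|=1$, where $\mathcal J$ is the identity or conjugation. Eq. (12) also gives, for every vector $\varphi$,

$$(VL\varphi)_k(\mathbf s)=(V\varphi)_{k+1}(0,\mathbf s),\qquad (VK\varphi)_k(\mathbf s)=\partial_u(V\varphi)_k(s_1+u,\dots,s_k+u)\big|_{u=0}.$$

Both operations on wave functions commute with $\mathcal J$. So the set $\{(\varphi,\varphi'):V'\varphi'=\mathcal JV\varphi\}$ is invariant under $(L,L')$ and $(K,K')$. It is the graph of a linear or antilinear isometry $U$ with closed domain and range, and it contains $(\psi,c\psi')$. By cyclicity, the domain and range are the whole spaces. ∎

The empty cavity simulated in Ref. [1] is an example. Prepared in a number state, it emits a real field state. By Remark 3.2, no other state of the field, pure or mixed, produces the same record law.

### 4.2. Comparison with results in Refs. [4, 7, 16, 17]

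Ref. [4] treats mixed states and counters without time resolution, and it varies the local oscillator. It recovers one matched mode jointly with the photon number in the remaining modes. Theorem 3.1 assumes purity and time resolution, and it recovers all modes from one setting, up to the ambiguity in Eq. (1).

Guţă and Kiukas [16] identify a finite-dimensional ergodic system, up to unitary equivalence and a shift of the Hamiltonian, from its stationary *quantum* output state. Theorem 4.1 concerns transient emission and uses only the classical record of a fixed detector. The price is the antiunitary alternative.

Continuity of the inverse is known for conjugate phase retrieval in the Paley–Wiener space [7], and for injective phase retrieval with continuous frames [17]. The argument of Ref. [17] shows that convergence of the data forces the vectors into a compact set. That is false here. For a nonzero real $u$, all the normalized vectors $e(i\epsilon u)$, with $\epsilon$ a measurable sign, have the same record law, and they form a noncompact set. Lemma 3.1 and the moving sets $E_n$ take the place of compactness in our proof.

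## 5. Conclusions

We have characterized the pure field states that simultaneous photon counting and fixed-phase homodyne detection cannot distinguish. Up to a phase, they differ by the conjugation of a tensor factor, for every nontrivial beam splitter and all nonzero efficiencies. The reconstruction is continuous modulo this ambiguity, and it identifies bounded decaying systems with cyclic pure initial states. We have not obtained a rate of convergence. Nor have we described the mixed states that share a record law with a pure state that is not real.

## References

[1] M. F. Emzir, M. J. Woolley and I. R. Petersen, Quantum filtering for multiple diffusive and Poissonian measurements, arXiv:1503.04887.

[2] H. J. Carmichael, H. M. Castro-Beltran, G. T. Foster and L. A. Orozco, *Phys. Rev. Lett.* **85** (2000) 1855.

[3] A. I. Lvovsky and M. G. Raymer, *Rev. Mod. Phys.* **81** (2009) 299.

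[4] A. Avagyan, E. Knill and S. Glancy, Analysis of a homodyne-like measurement scheme using photon counters and weak local oscillator, arXiv:2611.23968.

[5] X. Fang and S. Hou, The Pauli problem for finitely many quadratures, arXiv:2612.01046.

[6] J. N. McDonald, Phase retrieval and magnitude retrieval of entire functions, *J. Fourier Anal. Appl.* **10** (2004) 259.

[7] C.-K. Lai, F. Littmann and E. S. Weber, Conjugate phase retrieval in Paley–Wiener space, arXiv:1910.12975.

[8] Yu. M. Bruck and L. G. Sodin, *Opt. Commun.* **30** (1979) 304.

[9] C. Cheng, B. Wu and J. Xian, Conjugate phase retrieval on graphs and with applications in shift-invariant spaces, arXiv:2507.22468.

[10] K. R. Parthasarathy, *An Introduction to Quantum Stochastic Calculus*, Birkhäuser, 1992.

[11] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd edn, Springer, 2006.

[12] A. Agrachev, S. Kuksin, A. Sarychev and A. Shirikyan, On finite-dimensional projections of distributions for solutions of randomly forced PDE's, arXiv:math/0603295.

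[13] G. Pisier, Probabilistic methods in the geometry of Banach spaces, *Lecture Notes in Math.* **1206** (1986) 167.

[14] S. Janson, Connectedness in graph limits, arXiv:0802.3795.

[15] H. Araki and E. J. Woods, Complete Boolean algebras of type I factors, *Publ. RIMS* **2** (1966) 157.

[16] M. Guţă and J. Kiukas, Information geometry and local asymptotic normality for multi-parameter estimation of quantum Markov dynamics, arXiv:1601.04355.

[17] R. Alaifari and P. Grohs, Phase retrieval in the general setting of continuous frames for Banach spaces, arXiv:1604.03163.
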